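# The Worst-Case Order of Regular Set-Valued Observers Depends on the Parity of the Number of Indistinguishable States

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each output of a nonlinear system is produced by $p$ distinct states, the set-valued KKL observer of Bernard and Maghenem recovers all of them from a linear filter. For $n$ states and $n_y$ outputs, the available bound on the order of this filter is $(2n+1)n_y$. We determine how far this order can be lowered. We consider smooth systems on compact smooth domains, with bounded backward solutions, whose indistinguishable sets have exactly $p\ge2$ points and are the level sets of a full-rank differential observability map. We allow every *regular* observer: the filter may be nonlinear and time-varying, but it converges exponentially to a bounded $C^1$ function of time and state, and its read-out is Lipschitz and finite-valued. The worst-case minimal order is then $2n-O(\log n)$ when $p$ is even and $3n/2+O(\log n)$ when $p$ is odd. If $p$ is odd and not a power of $3$, it is within $3$ of $\lfloor 3n/2\rfloor$. The lower bounds come from single-output systems to which the Hausdorff-convergence theorem of Bernard and Maghenem applies. For even $p$, they extend to arbitrary read-outs, provided that convergence is uniform over the solutions. The upper bounds are achieved by time-periodic nonlinear filters, for any number of outputs.

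## 1 Introduction

We study the estimation of the state of
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^{n_y}$, and $f,h$ are smooth. The solutions of interest evolve in a compact set $\mathcal X$. When several of them share an output, the natural target is the set of states compatible with that output. A *set-valued observer* estimates this set by
$$\dot z=F(t,z,y),\qquad \hat X=\mathcal T(t,z)\subset\mathbb R^n.\tag{2}$$
The dimension $m$ of $z$ is its *order*. Our question is how large $m$ has to be.

### 1.1 Background on the order of KKL observers

The Kazantzis–Kravaris–Luenberger (KKL) design [18, 19] uses a stable linear filter $\dot z=Az+By$, together with a map $T$ such that $T(x(t))$ solves this filter. Under backward distinguishability, $T$ is generically injective with $n+1$ complex states per output [4], or with $2n+1$ real states per output [10]. The latter number also appears in generic observability theorems [2, 26].

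Without distinguishability, $(2n+1)n_y$ states still give a map $T$ whose level sets are the indistinguishable sets [3]. Bernard and Maghenem [6] proved that, if $T$ has full rank and its level sets have a constant cardinality $p$, then its inverse has a Lipschitz set-valued extension. The resulting observer converges exponentially in the Hausdorff distance.

### 1.2 Context and Motivation

Finite ambiguity occurs, for instance, in sensorless electrical drives [7, 22]. The convergence theorems of [6] are stated for filters of any order $m\ge n$, and the numerical example there uses fewer states than the general bound. This suggests that the factor $2$ in $2n+1$ might be removable.

We show that it is essentially necessary when $p$ is even, and that it can be replaced by $3/2$, but no less, when $p$ is odd. The observer has to store a point of the quotient of $\mathcal X$ by indistinguishability. This quotient is an $n$-dimensional manifold which need not fit in $\mathbb R^n$. It is also a special manifold, since it has a $p$-fold cover inside $\mathbb R^n$. The problem is to find out how much this fact helps.

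Minimal orders have been studied in detail for linear systems; see [13] for recent results. A topological restriction on the domain of a nonlinear observer appears in [8]. The closest precedents for our arguments lie outside control theory. Non-immersion theorems for projective spaces were used in [16] to bound numbers of quantum measurements. Massey [20] and Cohen [11] identified the optimal immersion dimension for general manifolds. Lens spaces and related odd-torsion manifolds are known to immerse or embed in dimension about $3n/2$ [24, 25].

### 1.3 Contribution

The following statements concern the systems and observers defined in Section 3.

1. For every $n\ge2$ and every even $p$, we construct a single-output system that requires order $2n-\alpha_2(n)$, where $\alpha_2(n)$ counts the ones in the binary expansion of $n$. Its quotient attains Massey's bound, although it is doubly covered by a Euclidean domain.
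2. For every odd $p\ge3$, we construct a single-output system that requires order $3n/2-O(\log n)$. The bound is $\lfloor3n/2\rfloor-2$ if $p$ is not a power of $3$.
3. We prove that, for odd $p$, every quotient embeds in dimension $\lceil3(n+1)/2\rceil$.
4. We turn any embedding of the quotient in $\mathbb R^m$ into a time-periodic observer of order $m+1$. This gives order $2n$ in general and $\lfloor3n/2\rfloor+3$ for odd $p$.
5. If spurious estimates are tolerated, we determine the worst-case order for even $p$ to within one state. The term $\alpha_2(n)$ is thus a real feature of that problem.

Section 2 gathers preliminaries and Section 3 states the main result. Lower bounds are proved in Section 4 and upper bounds in Section 5. Section 6 examines the assumptions. The published theorems that we use are stated in the Appendix.

**Notations.** Smooth means $C^\infty$. The flow of $f$ is $\phi_t$, the Lie derivative is $L_f$, and the Hausdorff distance is $d_H$. The sum of the base-$q$ digits of $k$ is $\alpha_q(k)$. We write $n':=\lfloor n/2\rfloor$. The coefficient of $a^k$ in a series $G$ is $[a^k]G$, and $\operatorname{Res}G\,da:=[a^{-1}]G$.

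## 2 Preliminaries

### 2.1 Indistinguishability

Let $\mathcal O\supset\mathcal X$ be bounded, open and backward invariant.

**Definition 1.** Two points $x,x'\in\mathcal O$ are *indistinguishable*, written $x\sim x'$, if $h(\phi_t(x))=h(\phi_t(x'))$ for all $t\le0$. We set $\mathcal I(x):=\{x'\in\mathcal X:x'\sim x\}$.

The differential observability map of order $r$ is
$$H_r:=(h,L_fh,\dots,L_f^{r-1}h).$$
Note that $x\sim x'$ implies $H_r(x)=H_r(x')$.

For a $C^1$ map $g$, let $\|g\|:=\sup_{\mathcal O}(|g|+|Dg|)$. With $\kappa:=\sup_{\mathcal O}|Df|$, Grönwall's inequality gives
$$\|g\circ\phi_{-s}\|\le e^{\kappa s}\|g\|\qquad\forall s\ge0.\tag{3}$$
We also use that embeddings, and immersions, of a compact manifold with boundary form open sets in the $C^1$ topology.

### 2.2 Characteristic classes

We refer to [21] for background. Fix a prime $q$. Let $(\mathbb K,d):=(\mathbb R,1)$ if $q=2$, and $(\mathbb K,d):=(\mathbb C,2)$ otherwise. Cohomology has coefficients in $\mathbb F_q$. The *weight* of a class is its degree divided by $d$.

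For a real vector bundle $\eta$, let $W(\eta)$ be its total Stiefel–Whitney class if $q=2$, and the alternating sum of its Pontryagin classes if $q$ is odd. The class $W$ is multiplicative and has no component of weight larger than the real rank of $\eta$. For a $\mathbb K$-bundle with Stiefel–Whitney or Chern roots $\theta_i$, it equals $\prod_i(1-\theta_i^d)$.

For a manifold $M$, put $\overline W(M):=W(TM)^{-1}$. This is the class of the normal bundle of any immersion. Hence, if $M$ has dimension $n$ and admits a $C^1$ immersion in $\mathbb R^m$, then
$$\overline W(M)\text{ has no component of weight larger than }m-n.\tag{4}$$

Let $\nu$ be a $\mathbb K$-bundle of rank $\rho$ over a closed manifold $Y$, with roots $\theta_1,\dots,\theta_\rho$. Let $\Lambda$ be the dual tautological line bundle on the projective bundle $P(\nu)$, and let $a$ be its root. Then
$$H^*(P(\nu))=H^*(Y)[a]\Big/\prod_i(a+\theta_i).$$
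Let $\pi_*$ be the $H^*(Y)$-linear map that extracts the coefficient of $a^{\rho-1}$ in the basis $1,\dots,a^{\rho-1}$. It lowers weights by $\rho-1$, and
$$\pi_*G(a)=\operatorname{Res}\frac{G(a)\,da}{\prod_i(a+\theta_i)}.\tag{5}$$
Here $(a+\theta_i)^{-1}$ is expanded in powers of the nilpotent element $\theta_i$. Formula (5) holds because both sides agree on the basis and vanish on multiples of the relation.

The tangent bundle of $P(\nu)$ is stably $TY\oplus(\nu\otimes\Lambda)$. With $g(a):=a-a^{d+1}$, we deduce
$$\pi_*\big(a^j\,\overline W(P(\nu))\big)=\overline W(Y)\,\operatorname{Res}\frac{a^j\,da}{\prod_i g(a+\theta_i)}.\tag{6}$$

## 3 Problem Statement

We denote by $\mathcal S(n,p)$ the class of smooth systems (1), with any number of outputs, that satisfy the following three assumptions.

**Assumption 1 (Domain).** The set $\mathcal X$ is a compact smooth $n$-dimensional submanifold with boundary of $\mathbb R^n$. It lies in a bounded, open, backward-invariant set $\mathcal O$.

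**Assumption 2 (Full rank).** For some $r$, the map $H:=H_r$ has rank $n$ on $\mathcal X$, and $H(x)=H(x')$ implies $x\sim x'$ for $x,x'\in\mathcal X$.

**Assumption 3 (Constant cardinality).** For every $x\in\mathcal X$, the set $\mathcal I(x)$ has exactly $p$ points.

We call $\mathcal Z:=H(\mathcal X)$ the *quotient*.

**Lemma 1.** *The quotient is a compact smooth $n$-manifold, each component of which has nonempty boundary. The map $H:\mathcal X\to\mathcal Z$ is a smooth $p$-fold covering.*

*Proof.* Around the $p$ preimages of a point of $\mathcal Z$, choose disjoint relatively open sets $U_i\subset\mathcal X$ on which $H$ is an embedding. By compactness, every nearby point of $\mathcal Z$ has all its preimages in $\bigcup_iU_i$. It has $p$ of them and at most one in each $U_i$, hence exactly one in each. So $\mathcal Z$ coincides locally with each $H(U_i)$. Finally, every component of $\mathcal X$ has nonempty boundary. ∎

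The next lemma places $\mathcal S(n,p)$ within the scope of [6]. Its proof is the high-gain expansion of [6, Proposition 3].

**Lemma 2.** *Every system in $\mathcal S(n,p)$ has a KKL map $T$, for a filter of order $rn_y$, that has full rank on $\mathcal X$ and whose level sets in $\mathcal X$ are the sets $\mathcal I(x)$. Thus [6, Theorem 3] applies.*

*Proof.* For $k>\kappa$, the filter $\dot z_i=-kiz_i+y$, $i=1,\dots,r$, has the KKL map $T_i=\int_0^\infty e^{-kis}\,h\circ\phi_{-s}\,ds$. By Taylor's formula and (3),
$$T_i=\sum_{l<r}(-1)^l(ki)^{-l-1}L_f^lh+O(k^{-r-1})$$
in the norm $\|\cdot\|$. Inverting a Vandermonde matrix gives invertible matrices $M_k$ with $\|M_kT-H\|=O(1/k)$. Since $T$ is constant on indistinguishable sets, $M_kT$ descends to a map on $\mathcal Z$ that is $C^1$-close to the inclusion. For large $k$, it is an embedding. ∎

We now define the competing observers. In (2), the map $F$ is always continuous, and locally Lipschitz in $z$.

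**Definition 2.** The observer (2) is *regular* if $\mathcal T$ has nonempty finite values and there exist a bounded $C^1$ map $T:\mathbb R\times\mathcal X\to\mathbb R^m$ and constants $c,\lambda,L>0$ with the following properties.

- **(R1)** For every solution $x:[s,t]\to\mathcal X$ of (1) and every $z(s)$, the solution of (2) exists on $[s,t]$ and
$$|z(t)-T(t,x(t))|\le ce^{-\lambda(t-s)}|z(s)-T(s,x(s))|.$$
- **(R2)** $d_H(\mathcal T(t,z),\mathcal T(t,z'))\le L|z-z'|$ for all $t,z,z'$.
- **(R3)** $\mathcal T(t,T(t,x))=\mathcal I(x)$ for all $t$ and all $x\in\mathcal X$.

The observer is *enclosing* if it satisfies the same conditions with "$\supseteq$" in place of "$=$" in (R3).

For a regular observer, $d_H(\hat X(t),\mathcal I(x(t)))$ decays exponentially from every initial condition. The observer of [6, Theorem 3] is regular. An enclosing observer may return finitely many additional, spurious estimates.

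Let $\mu(n,p)$ be the least $m$ such that every system in $\mathcal S(n,p)$ has a regular observer of order at most $m$. Define $\mu^+(n,p)\le\mu(n,p)$ in the same way with enclosing observers.

**Theorem 1.** *Let $n\ge2$ and $p\ge2$.*

*(i) If $p$ is even, then*
$$2n-\alpha_2(n)\le\mu^+(n,p)\le\mu(n,p)\le2n,\qquad \mu^+(n,p)\le2n-\alpha_2(n)+1.$$

*(ii) If $p$ is odd, then*
$$\lfloor3n/2\rfloor-\gamma\le\mu^+(n,p)\le\mu(n,p)\le\lfloor3n/2\rfloor+3,$$
*where $\gamma=1+\alpha_3(n'-1)$ if $p$ is a power of $3$, and $\gamma=2$ otherwise.*

For example, $\mu(32,2)$ is $63$ or $64$, whereas $\mu(32,5)$ lies between $46$ and $51$.

## 4 Lower Bounds

### 4.1 An observer immerses the quotient

**Lemma 3.** *Consider a system in $\mathcal S(n,p)$ for which $\mathcal X$ is invariant in both time directions. If it has an enclosing observer of order $m$, then the interior of $\mathcal Z$ admits a $C^1$ immersion in $\mathbb R^m$.*

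*Proof.* Let $x\sim x'$ in $\mathcal X$. By (R1), the function $t\mapsto T(t,\phi_t(x'))$ solves the filter for $t\le0$, with the output generated by $x$. Apply (R1) to this solution and to $\phi_t(x)$ on $[s,0]$, and let $s\to-\infty$. As $T$ is bounded, $T(0,x)=T(0,x')$. Hence $T(0,\cdot)$ descends to a $C^1$ map on $\mathcal Z$.

Let $x$ be an interior point of $\mathcal X$ and let $v\ne0$. The finite set $\mathcal T(0,T(0,x))$ contains $x$. For small $\sigma$, its distance to $x+\sigma v$ is therefore $|\sigma v|$. Since $x+\sigma v\in\mathcal T(0,T(0,x+\sigma v))$, (R2) gives
$$|\sigma v|\le L\,|T(0,x+\sigma v)-T(0,x)|.$$
So the differential of $T(0,\cdot)$ at $x$ is injective. ∎

### 4.2 Projective bundles with large normal classes

We need a quotient for which $\overline W$ reaches a large weight, while its cover lies in $\mathbb R^n$. Projective spaces alone do this only in special dimensions. We use instead the projectivized *normal bundle* of a manifold $Y\subset\mathbb R^n$, whose sphere bundle is automatically a hypersurface. The next two lemmas select $Y$.

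**Lemma 4.** *Let $q\in\{2,3\}$. Write $N\ge1$ as $N=jq^k+b$, with $1\le j<q$ and $0\le b<q^k$. Write $b$ as a sum of $\alpha_q(b)$ powers $q^i$, and let $Y$ be the product of the corresponding spaces $\mathbb KP^{q^i}$. Let $\nu$ be any $\mathbb K$-bundle over $Y$ of rank $\rho=jq^k+1$. Then the component $\Omega$ of weight $N-\alpha_q(N)$ of $\overline W(P(\nu))$ satisfies $a^j\Omega\ne0$.*

*Proof.* For these two primes, $g(a)=a-a^q$ is additive. Use $u:=g(a)$ as the formal variable in (6). Then $du=da$ and $a=u+u^q+u^{q^2}+\cdots$. The residue in (6) becomes
$$\operatorname{Res}\frac{a^j\,du}{\prod_i(u+g(\theta_i))}=\sum_{l\ge0}(-1)^l\,S_l\,[u^{jq^k+l}]a^j,$$
where $S_l$ is the complete symmetric polynomial of degree $l$ in the $g(\theta_i)$. The class $S_l$ belongs to $H^*(Y)$ and has only components of weight at least $l$. It therefore vanishes for $l>b$.

Only exponents of $u$ in $[jq^k,(j+1)q^k)$ can thus contribute. The exponents occurring in $a^j$ are sums of $j$ powers of $q$. The only one in this range is $jq^k$, with coefficient $1$. The residue equals $1$, and
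$$\pi_*\big(a^j\,\overline W(P(\nu))\big)=\overline W(Y).\tag{7}$$

Now let $D=q^i$, and let $\tau$ generate $H^*(\mathbb KP^D)$, so that $\tau^{D+1}=0$. Then
$$\overline W(\mathbb KP^D)=(1-\tau^d)^{-1}(1-\tau^{dD})^{-1}.$$
For $q=2$ this is $1+\tau+\dots+\tau^{D-1}$. For $q=3$ it is $1+\tau^2+\dots+\tau^{D-1}$. Hence $\overline W(Y)$ has a nonzero component of weight $b-\alpha_q(b)$. Since $\alpha_q(N)=j+\alpha_q(b)$, this component is $\pi_*(a^j\Omega)$ by (7). ∎

**Lemma 5.** *Let $q\ge5$, $n'\ge1$ and $i:=\lfloor(n'-1)/2\rfloor$. For $0\le b\le i$, let $Y=(\mathbb CP^1)^b$, and let $\nu=T^*Y\oplus\mathbb C^{n'-2b}$, which has rank $n'-b$. For at least one such $b$, the class $\overline W(P(\nu))$ has a nonzero component of weight $2i$.*

*Proof.* The nonzero roots $\theta_1,\dots,\theta_b$ of $\nu$ have square zero and a nonzero product. Moreover $\overline W(Y)=1$, and
$$\frac1{g(a+\theta_l)}=\frac1{g(a)}-\theta_l\frac{g'(a)}{g(a)^2}.$$
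Take $j:=n'-1-2i$ in (6). The component of weight $b$ of the right-hand side is
$$(-1)^b\,\theta_1\cdots\theta_b\;[a^{2i}]\frac{(1-3a^2)^b}{(1-a^2)^{n'}}.\tag{8}$$
On the left-hand side, it comes from the component of weight $2i$ of $\overline W(P(\nu))$.

Since $3$ is invertible in $\mathbb F_q$, the polynomial $a^{2i}$ is a linear combination of the $(1-3a^2)^b$, $0\le b\le i$. But $[a^{2i}]\,a^{2i}(1-a^2)^{-n'}=1$. So (8) cannot vanish for every $b$. ∎

### 4.3 Construction of the systems

**Theorem 2.** *Let $n\ge2$, and let $q$ be a prime dividing $p$. Define*
$$k_q:=\begin{cases}n-\alpha_2(n),&q=2,\\ n'-1-\alpha_3(n'-1),&q=3,\\ 2\lfloor(n'-1)/2\rfloor,&q\ge5.\end{cases}$$
*There is a single-output system in $\mathcal S(n,p)$, with $r=2n+1$ and $\mathcal X$ invariant, for which every enclosing observer has order at least $n+k_q$.*

By Lemma 2, the observer of [6] works for this system with order $2n+1$.

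*Proof.* It suffices to treat $p=q$. For general $p$, take $p/q$ disjoint translates of the compactly supported system constructed below. This leaves the quotient unchanged.

We first construct a bounded open set $U\cong\Sigma\times\mathbb R^c$ in $\mathbb R^n$, with $\Sigma$ a closed manifold, and a free action of $\Gamma:=\mathbb Z/q$ on $U$. We denote points of $U$ by $(v,\sigma)$, and set $\mathcal X:=\{|\sigma|\le1\}$.

*Step 1: the domain for $q=2$.* Take $Y$ from Lemma 4 with $N=n=2^k+b$. Since $n>2b$, Whitney's theorem embeds $Y$ in $\mathbb R^n$. Let $\nu_0$ be the normal bundle, of rank $2^k\ge2$, and let $\Sigma$ be its sphere bundle. A tubular neighbourhood of $Y$, with $Y$ removed, is a set $U\cong\Sigma\times\mathbb R$. Let $\Gamma$ act by $(v,\sigma)\mapsto(-v,-\sigma)$.

The map $(v,\sigma)\mapsto[v:\sigma]$ identifies $\mathcal X/\Gamma$ with a tubular neighbourhood of $C:=P(\nu_0)$ in $P(\nu_0\oplus\mathbb R)$. The hypersurface $C$ is Poincaré dual to $a$. Lemma 4, with $\nu=\nu_0\oplus\mathbb R$, gives $a\Omega\ne0$. So $\Omega$ restricts nontrivially to $C$. In other words,
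$$\overline W(\mathcal X/\Gamma)|_C\ \text{ has a nonzero component of weight }k_2.\tag{9}$$

The connected manifold $C$ has Euler characteristic $\chi(Y)\chi(\mathbb RP^{2^k-1})=0$. By Hopf's theorem, it carries a vector field without zeros. Let $V$ be its lift to $\Sigma$.

*Step 2: the domain for odd $q$.* For $q\ge5$, take $Y$ and $\nu$ from Lemma 5. For $q=3$ and $n'\ge2$, take $Y$ from Lemma 4 with $N=n'-1$, and choose $\nu$ so that $\nu\oplus TY$ is stably trivial. This is possible because $\rho>b$. For $q=3$ and $n'=1$, take a point and $\nu=\mathbb C$.

In each case, $Y$ has complex dimension $b$, the rank of $\nu$ is $n'-b>b$, and $\nu\oplus TY$ is stably trivial. Moreover, $\overline W(P(\nu))$ has a nonzero component of weight $k_q$.

Embed $Y$ in $\mathbb R^{2n'}$, which is possible since $2n'>4b$. The normal bundle is stably isomorphic to the real bundle underlying $\nu$. Their common rank exceeds $\dim_{\mathbb R}Y$, so they are isomorphic. The sphere bundle $\Sigma$ of $\nu$ is therefore a hypersurface of $\mathbb R^{2n'}$. It has a neighbourhood $U\cong\Sigma\times\mathbb R^c$ in $\mathbb R^n$, with $c=n-2n'+1$.

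Let $\Gamma$ act on $v$ by the $q$-th roots of unity, and trivially on $\sigma$. Let $V$ generate the action of the unit complex numbers on $\Sigma$.

The map $\Sigma/\Gamma\to P(\nu)$ is a principal circle bundle whose integral Euler class is divisible by $q$. By the Gysin sequence, it induces an injection in cohomology modulo $q$. The tangent bundle of $\Sigma/\Gamma$ is stably the pull-back of that of $P(\nu)$. Thus $\overline W(\mathcal X/\Gamma)$ has a nonzero component of weight $k_q$.

*Step 3: the dynamics.* Let $\vartheta(\sigma)$ be a smooth, even, compactly supported function equal to $1$ for $|\sigma|\le2$. Set $f:=\vartheta(\sigma)(V,0)$ on $U$, and $f:=0$ elsewhere. This field commutes with $\Gamma$. It leaves $\mathcal X$ invariant, as well as any open ball $\mathcal O$ containing $U$. It descends to a field without zeros on the $n$-manifold $U_0:=\{|\sigma|<2\}/\Gamma$.

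*Step 4: the output.* We use the genericity argument of [2, 26]. Embed $U/\Gamma$ in a Euclidean space. For a polynomial $Q$ of degree at most $4n+3$ on that space, let
$$H^Q:=(Q,L_fQ,\dots,L_f^{2n}Q):U_0\to\mathbb R^{2n+1}.$$
By Hermite interpolation, such polynomials realize arbitrary jets of order $2n+1$ at any two distinct points. In local coordinates with $f=\partial_1$, the components of $H^Q$ are the $\partial_1^lQ$. Those of its derivative along $v\neq0$ are the $\partial_v\partial_1^lQ$. In each list, the operators are nonzero and homogeneous of distinct orders. Hence the linear maps
$$Q\mapsto H^Q(u)-H^Q(u')\quad(u\ne u'),\qquad Q\mapsto DH^Q(u)v\quad(v\ne0)$$
are onto $\mathbb R^{2n+1}$.

The pairs $(u,u')$ and $(u,v)$ range over manifolds of dimension $2n$. The triples at which one of these expressions vanishes therefore form manifolds of dimension one less than the space of polynomials. Their projections on that space have measure zero. So $H^Q$ is an injective immersion for some $Q$.

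Let $h$ be $\vartheta$ times the lift of this $Q$ to $U$, extended by zero. Points of $\mathcal X$ in the same $\Gamma$-orbit are indistinguishable, and $H_{2n+1}$ separates different orbits. The system thus belongs to $\mathcal S(n,q)$, with $\mathcal Z\cong\mathcal X/\Gamma$. Since $\mathcal Z$ is homotopy equivalent to its interior, Lemma 3 and (4) give $m\ge n+k_q$. ∎

## 5 Observers of Reduced Order

### 5.1 Embedding the quotient when $p$ is odd

The following proof compares two coverings of coprime degrees, a device used by Özaydin [23] in another embedding problem.

**Theorem 3.** *For a system in $\mathcal S(n,p)$ with $p$ odd, the quotient $\mathcal Z$ embeds smoothly in $\mathbb R^m$, where $m=\lceil3(n+1)/2\rceil$.*

*Proof.* Let $M$ and $\widetilde M$ be the doubles of $\mathcal Z$ and $\mathcal X$ along their boundaries. Then $M$ is closed and $\widetilde M\to M$ is a $p$-fold covering. Since $\widetilde M$ is homeomorphic to $\partial(\mathcal X\times[0,1])$, there is a continuous injection $\iota:\widetilde M\to\mathbb R^{n+1}\subset\mathbb R^m$. It suffices to embed each component of $M$, so we may assume that $M$ is connected.

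Let $K_2$ be the space of ordered pairs of distinct points of $M$, and let $K$ be its quotient by the exchange of the two points. The space $K$ has the homotopy type of a finite complex of dimension at most $2n$. Let $\xi$ be the sum of $m$ copies of the line bundle associated with the double covering $K_2\to K$. A section of $\xi$ is a map $K_2\to\mathbb R^m$ that changes sign under the exchange. By Lemma A.2(c), it suffices to find a section without zeros.

The pull-back of $\xi$ to $K_2$ is trivial, so it has such a section.

Next, let $K_1$ be the space of unordered pairs $\{x,x'\}\subset\widetilde M$ whose two points have different images in $M$. The covering $K_1\to K$ has degree $p^2$. The antisymmetric map $(x,x')\mapsto\iota(x)-\iota(x')$ defines a section without zeros of the pull-back of $\xi$ to $K_1$.

The stable cohomotopy Euler class of $\xi$ thus vanishes on both coverings. By Lemma A.4, it is annihilated by a power of $2$ and by a power of $p^2$. As $p$ is odd, it is zero. Finally, $m\ge n+2$ gives $2n<2(m-1)$, and Lemma A.3 provides the required section. ∎

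### 5.2 From an embedding to an observer

The filter below has one scalar working register. This register computes linear combinations of output derivatives one after another, and the other $m$ states average nonlinear functions of it. Time-varying KKL maps appear in [5]. Approximation by linear filters followed by static nonlinearities is the theme of [9].

**Theorem 4.** *Consider a system in $\mathcal S(n,p)$. If $\mathcal Z$ embeds smoothly in $\mathbb R^m$, the system has a regular observer of order $m+1$. If $\mathcal Z$ immerses in $\mathbb R^m$, it has an enclosing observer of order $m+1$. In both cases, the observer is periodic in time.*

*Proof.* *Step 1: the target map.* Extend the given map on $\mathcal Z$ smoothly to $\mathbb R^{rn_y}$, and approximate it in $C^1$ by a polynomial map $P$. We may assume that $P|_{\mathcal Z}$ is still an embedding, respectively an immersion. Powers of linear forms span all polynomials, so
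$$E:=P\circ H=\sum_{j=1}^J\psi_j(\ell_jH),$$
for some linear forms $\ell_j$ and polynomial maps $\psi_j:\mathbb R\to\mathbb R^m$. Modify each $\psi_j$ outside the bounded set $\ell_jH(\mathcal O)$ to make it smooth and compactly supported. This does not change $E$ on $\mathcal O$. Write $\ell_jH=\sum_{l<r}\ell_{j,l}L_f^lh$, and extend the index $j$ periodically to $\mathbb Z$.

*Step 2: the filter.* Choose smooth functions $k_l^+$, $\beta$ and $k_l^-$, supported in $(0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$ respectively, such that
$$\int\beta=1,\qquad\int k_l^\pm(\sigma)\frac{\sigma^{l'}}{l'!}\,d\sigma=\delta_{ll'}\quad(0\le l,l'<r).$$
They exist because monomials are linearly independent on any interval.

Take $\lambda>2\kappa$ and $0<\varepsilon<\min\{1,1/\lambda\}$. For $t=\varepsilon(i+\sigma)$, with $i\in\mathbb Z$ and $\sigma\in[0,1)$, define the dynamics of $z=(w,\zeta)\in\mathbb R\times\mathbb R^m$ by
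$$\begin{aligned}\varepsilon\dot w&=-w+e^{-\sigma}\sum_{l<r}\varepsilon^{-l}\big(k_l^+(\sigma)-k_l^-(\sigma)\big)\,\ell_{i,l}\,y,\\ \dot\zeta&=-\lambda\zeta+\lambda J\beta(\sigma)\,\psi_i(e^\sigma w).\end{aligned}\tag{10}$$
This filter is smooth and has period $\varepsilon J$. We call $[\varepsilon i,\varepsilon(i+1)]$ the $i$-th *slot*. The three thirds of a slot respectively load, read and clear the register $w$.

For $(t,x)\in\mathbb R\times\mathcal O$, let $x(s):=\phi_{s-t}(x)$ for $s\le t$. Driven by $h(x(s))$, the cascade (10) has a unique bounded solution on $(-\infty,t]$, given by variation of constants. Let $T(t,x)$ be its value at time $t$.

The map $T$ is bounded, periodic in $t$, and constant on indistinguishable sets. It is $C^1$ by (3) and differentiation under the integral, because $\lambda$ and $1/\varepsilon$ exceed $\kappa$. Errors in $w$ decay at rate $1/\varepsilon>\lambda$ and enter the equation for $\zeta$ through a globally Lipschitz map. Hence (R1) holds.

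*Step 3: the steady state.* Regard all quantities along this bounded solution as functions of $x\in\mathcal O$. In this step, $O(\cdot)$ refers to the norm $\|\cdot\|$, with constants independent of $t$, $i$ and $\varepsilon$. Put $G_i:=e^{\kappa(t-\varepsilon i)}$.

Suppose that the loading or clearing window of slot $i$ ends before $t$. Expand $y$ at time $\varepsilon i$ by Taylor's formula. By (3), the remainder of order $r$ is $O(\varepsilon^rG_i)$. The moment conditions then give
$$\sum_{l<r}\varepsilon^{-l}\int k_l^\pm(\sigma)\,\ell_{i,l}\,y(\varepsilon(i+\sigma))\,d\sigma=\ell_iH(x(\varepsilon i))+O(\varepsilon G_i).\tag{11}$$
By (10), the increments of $e^\sigma w$ over the loading and clearing windows are the expressions (11), with signs $+$ and $-$ respectively. Their main terms cancel over a complete slot:
$$w(\varepsilon(i+1))=e^{-1}w(\varepsilon i)+O(\varepsilon G_i).$$
Since $\kappa\varepsilon<\frac12$, summing over past slots gives $w(\varepsilon i)=O(\varepsilon G_i)$. During the reading window, we thus have $e^\sigma w=\ell_iH(x(\varepsilon i))+O(\varepsilon G_i)$. As $\psi_i$ has bounded first and second derivatives,
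$$\psi_i(e^\sigma w)=\psi_i\big(\ell_iH(x(\varepsilon i))\big)+O(\varepsilon G_i^2).\tag{12}$$

Consider a complete period $[s_0,s_0+\varepsilon J]$ before $t$, with $s_0\in\varepsilon J\mathbb Z$. By (12) and $\int\beta=1$, its contribution to $\zeta(t)$ is
$$\lambda\varepsilon J\,e^{-\lambda(t-s_0)}E(x(s_0))+O\big(\varepsilon^2e^{-(\lambda-2\kappa)(t-s_0)}\big).$$
The same estimate holds for $\lambda\int e^{-\lambda(t-s)}E(x(s))\,ds$ over that period. The errors sum to $O(\varepsilon)$. The last, incomplete period also contributes $O(\varepsilon)$ to both quantities. Therefore, uniformly in $t$,
$$\zeta(t)=E_\lambda+O(\varepsilon),\qquad E_\lambda:=\lambda\int_0^\infty e^{-\lambda s}E\circ\phi_{-s}\,ds.$$
By (3), $\|E_\lambda-E\|\le\lambda(\lambda-\kappa)^{-2}\|L_fE\|$. Choose first $\lambda$ large, then $\varepsilon$ small. For every $t$, the $\zeta$-component of $T(t,\cdot)$ then descends to a map on $\mathcal Z$ that is $C^1$-close to $P|_{\mathcal Z}$. So $T(t,\cdot)$ descends to an embedding, respectively an immersion.

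*Step 4: the read-out.* Let $\omega(t):=e^{2\pi\sqrt{-1}\,t/(\varepsilon J)}\in\mathbb C\cong\mathbb R^2$. Define
$$\widehat T(R\omega(t),x):=(R\omega(t),T(t,x))\qquad(R>0).$$
This map is $C^1$ on $(\mathbb R^2\setminus\{0\})\times\mathcal O$. It has full rank on the compact set $S^1\times\mathcal X$.

In the embedding case, its level sets in $S^1\times\mathcal X$ are the $p$-point sets $\{\omega\}\times\mathcal I(x)$. Lemma A.1 provides a Lipschitz finite-valued extension of its inverse.

In the immersion case, cover $S^1\times\mathcal X$ by finitely many compact sets on which $\widehat T$ is bi-Lipschitz. Extend each local inverse to a Lipschitz map on the whole space, and take the union of these maps.

In either case, evaluate the resulting map at $(\omega(t),z)$ and keep the $x$-components. This defines $\mathcal T(t,z)$, which satisfies (R2) and the required form of (R3). ∎

*Proof of Theorem 1.* The lower bounds follow from Theorem 2, since $n+n'=\lfloor3n/2\rfloor$ and $2\lfloor(n'-1)/2\rfloor\ge n'-2$. For the upper bounds, apply Theorem 4 to the following maps:

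- for (i), an embedding of $\mathcal Z$ in $\mathbb R^{2n-1}$, given by Lemma A.2(a), and an immersion in $\mathbb R^{2n-\alpha_2(n)}$, given by Lemma A.2(b) applied to the double of $\mathcal Z$;
- for (ii), the embedding of Theorem 3, noting that $\lceil3(n+1)/2\rceil+1=\lfloor3n/2\rfloor+3$. ∎

## 6 Discussion on Assumptions

### 6.1 Regularity is not needed when $p$ is even

For even $p$, the lower bound survives without stability of the filter, without a steady-state map, and without continuity of the read-out. The proof is a Borsuk–Ulam argument on the tangent sphere bundle, in the manner of [15].

**Theorem 5.** *Let $p$ be even, and consider the system of Theorem 2 with $q=2$. There is $\delta>0$ with the following property. Take any filter (2) of order $m<2n-\alpha_2(n)$ and any fixed $z(0)$. Assume that, for every solution of (1) in $\mathcal X$, the filter solution exists for all $t\ge0$. Then, for every read-out $\mathcal T$ and every $t\ge0$, some solution in $\mathcal X$ satisfies*
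$$d_H\big(\mathcal T(t,z(t)),\mathcal I(x(t))\big)\ge\delta.$$

The solution may depend on $t$. The theorem thus rules out convergence that is uniform over the solutions in $\mathcal X$, such as that of [6, Theorem 3].

*Proof.* Give $\mathcal Z$ a Riemannian metric. Choose $\varrho>0$ so that, for every unit vector $v$ of $T\mathcal Z|_C$, the points $u_\pm(v):=\exp(\pm\varrho v)$ are defined and distinct. By compactness, their preimages in $\mathcal X$ are at Hausdorff distance at least $2\delta$, for some $\delta>0$.

Fix $t$. The output on $[0,t]$ depends only on the point $H(x(t))\in\mathcal Z$, and does so continuously. Hence $z(t)=\Phi(H(x(t)))$ for a continuous map $\Phi:\mathcal Z\to\mathbb R^m$.

Suppose that the odd map $v\mapsto\Phi(u_+(v))-\Phi(u_-(v))$ has no zero. It then defines a section without zeros of $m$ copies of $\Lambda$ over $P(T\mathcal Z|_C)$. So $a^m=0$. On the other hand, (5) shows that $\pi_*a^{n-1+k_2}$ is the component of weight $k_2$ of $\overline W(\mathcal Z)|_C$, which is nonzero by (9). This forces $m\ge n+k_2$, a contradiction.

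Two solutions therefore give the same $z(t)$, while their indistinguishable sets at time $t$ are at least $2\delta$ apart. The triangle inequality concludes the proof. ∎

The obstruction is also present in elementary systems.

**Example 1.** Let $n=2^k+2$ with $k\ge2$. On $\mathcal X=\{x\in\mathbb C^{n/2}:1\le|x|\le2\}$, consider the harmonic oscillators
$$\dot x_j=\sqrt{-1}\,j\,x_j,\qquad j=1,\dots,n/2.$$
With the output $u=\operatorname{Re}\sum_jx_j$, this is an observable linear system. It has a Luenberger observer of order $n$.

Suppose instead that $y=u^2$ is measured. Then $y$ is a trigonometric polynomial of degree at most $n$, whose coefficients are determined linearly by $H_{2n+1}$. Trigonometric polynomials have no zero divisors. So $y$ determines $x$ up to sign, and $H_{2n+1}$ has full rank on $\mathcal X$. The system belongs to $\mathcal S(n,2)$, with $\mathcal Z\cong\mathbb RP^{n-1}\times[1,2]$. Since $a^n=0$,
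$$\overline W(\mathcal Z)=(1+a)^{-n}=1+a^2+\dots+a^{n-4}.$$
Lemma 3 and the proof of Theorem 5 give the lower bound $2n-4$. Five oscillators thus need at least $16$ observer states once their sensor is squared.

### 6.2 Scope of the bounds

**Remark 1.** A read-out may also depend directly on $y$, with (R2) required jointly in $(z,y)$. Our examples have a single output. Replacing $T$ by $(T,h)$ and $\Phi$ by $(\Phi,h)$ shows that the lower bounds then decrease by at most one.

**Remark 2.** For $p=1$, the quotient is diffeomorphic to $\mathcal X$, and Theorem 4 gives order $n+1$. Within the class of regular observers, any leading factor larger than $1$ is therefore due to indistinguishability.

**Remark 3.** The lower bounds apply in particular to linear time-invariant filters. The upper bounds use the periodic nonlinear filter (10), and we do not claim that they are attained by linear time-invariant ones. The gains in (10) can be large, and we make no claim about the size of its noise amplification.

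## 7 Conclusion

For even $p$, the order $2n+1$ of the single-output set-valued KKL observer of [6] cannot be lowered by more than $\alpha_2(n)+1$ in the worst case. This holds even with nonlinear, time-varying filters and discontinuous read-outs, as long as convergence is uniform. For odd $p\ge3$ and systems in $\mathcal S(n,p)$, about one quarter of the states can be saved, and regular observers cannot save asymptotically more.

Three questions remain open: the exact value of $\mu(n,p)$ within the intervals of Theorem 1, whether linear time-invariant filters can exploit odd $p$, and whether the lower bound for odd $p$ persists for nonsmooth observers.

## Appendix: Some useful lemmas

**Lemma A.1** ([6, Theorem 2]). *Let $G$ be a $C^1$ map from an open subset of $\mathbb R^k$ to $\mathbb R^{k'}$. Suppose that $G$ has rank $k$ on a compact set $K$, and that every point of $G(K)$ has exactly $p$ preimages in $K$. Then the preimage map extends to a set-valued map on $\mathbb R^{k'}$ that is Lipschitz for $d_H$ and whose values have at most $p$ points.*

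**Lemma A.2.** *Let $M$ be a compact connected smooth manifold of dimension $n\ge2$.*

*(a) (Hirsch [17]) If $\partial M\ne\emptyset$, then $M$ embeds smoothly in $\mathbb R^{2n-1}$.*

*(b) (Cohen [11]) If $M$ is closed, then it immerses in $\mathbb R^{2n-\alpha_2(n)}$.*

*(c) (Haefliger [14]) Suppose that $M$ is closed and $2m\ge3(n+1)$. If there is a continuous map $G:\{(u,u')\in M^2:u\ne u'\}\to S^{m-1}$ with $G(u',u)=-G(u,u')$, then $M$ embeds smoothly in $\mathbb R^m$.*

For the last two lemmas, let $\xi$ be a real vector bundle of rank $m$ over a finite complex $K$. Choose $\eta$ so that $\xi\oplus\eta$ is trivial of rank $N$. The zero section of $\xi$ defines a map from the Thom space $K^\eta$ to $S^N$. Its stable homotopy class is the *stable cohomotopy Euler class* of $\xi$. It is natural under pull-back.

**Lemma A.3** ([12, Part II, §4]). *This class vanishes if $\xi$ has a section without zeros. The converse holds if $\dim K<2(m-1)$.*

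**Lemma A.4** (Transfer; see [1, Chapter 4]). *Let $K'\to K$ be a $k$-fold covering. There is a stable map $K^\eta\to K'^{\,\eta}$ whose composite with the projection induces multiplication by $k$ on reduced integral homology. Consequently, a stable cohomotopy class of $K^\eta$ that vanishes on $K'^{\,\eta}$ is annihilated by a power of $k$.*

The second assertion follows from the first, because the composite is a stable equivalence once $k$ is inverted.
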